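# Γ-limits of EVI gradient flows in metric spaces: loss of the limit flow and sharpness of the stability criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muratori and Savaré proved that a convex Γ-limit of functionals generating EVI gradient flows generates one as well, provided the slopes along suitable recovery sequences do not asymptotically exceed the limit slope. We show that existence of the limit flow fails if this bound is relaxed by any factor $1+\varepsilon$, even when the approximating functionals are real-valued, Lipschitz and convex on a complete geodesic space. More generally, we characterize the real functions on a complete length space that are Γ-limits, in a larger space, of generators of $\mathrm{EVI}_0$ flows with uniformly bounded recovery slopes.

We also show that convergence of the flows does not imply convergence of the Moreau–Yosida regularizations, even in nonnegative curvature, and that a Dini condition is the exact threshold for the defect. Finally, we prove that the limit $\mathrm{EVI}_0$ flow always exists if the limit is proper and the sequence is monotone, or real-valued and equi-Lipschitz.

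## 1 Introduction

**The Hilbert case.** Let $\phi^h$ be proper, l.s.c., convex functionals on a Hilbert space, Γ-converging to a proper functional $\phi$. Then $\phi$ is convex, so it has a gradient flow [Br], whether or not the approximating flows converge. Moreover, the flows converge exactly when the Moreau–Yosida regularizations converge pointwise, which amounts to Mosco convergence [At]. Much of this theory extends to Hadamard spaces [Ba, BMS].

**The metric case.** Let $(X,\mathsf d)$ be complete and let $\phi:X\to(-\infty,+\infty]$ be proper and l.s.c. We say that $\phi$ *generates a flow* $\mathsf S$ if from each $u_0\in\overline{\mathrm{Dom}(\phi)}$ there starts a continuous curve $u_t=\mathsf S_tu_0$, lying in $\mathrm{Dom}(\phi)$ for $t>0$, that satisfies

$$\frac12\frac{\mathrm d^+}{\mathrm dt}\mathsf d^2(u_t,v)+\frac\lambda2\mathsf d^2(u_t,v)\le\phi(v)-\phi(u_t)\qquad\forall t>0,\ v\in\mathrm{Dom}(\phi)\tag{EVI$_\lambda$}$$

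with $\lambda=0$. Given a Γ-convergent sequence $\phi^h\to\phi$, set

$$\phi_\tau(u):=\inf_{v\in X}\Big\{\phi(v)+\frac{\mathsf d^2(u,v)}{2\tau}\Big\},\qquad\delta_u(\tau):=\phi_\tau(u)-\liminf_{h\to\infty}\phi^h_\tau(u).$$

The existence of recovery sequences gives $\delta_u\ge0$. Writing $|\partial\phi|$ for the metric slope, the stability theorem reads as follows for $\lambda=0$.

**Theorem 1.1** (Muratori–Savaré [Mu, MS2]). *Let the $\phi^h$ generate flows $\mathsf S^h$ and Γ-converge to a proper, geodesically convex $\phi$. The following are equivalent.*

- **(F)** *$\phi$ generates a flow $\mathsf S$, and $\mathsf S^h_tu^h\to\mathsf S_tu$ for all $t\ge0$ whenever $\overline{\mathrm{Dom}(\phi^h)}\ni u^h\to u\in\overline{\mathrm{Dom}(\phi)}$.*
- **(R)** *Each $u\in\mathrm{Dom}(|\partial\phi|)$ has a recovery sequence $u^h$ with $\limsup_h|\partial\phi^h|(u^h)\le|\partial\phi|(u)$.*
- **(MY)** *$\liminf_{\tau\downarrow0}\delta_u(\tau)/\tau=0$ for each $u\in\mathrm{Dom}(|\partial\phi|)$.*

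The Hilbert case suggests two improvements.

1. Is (R) needed for the *existence* of $\mathsf S$? It is not needed under strong coercivity [Mu]. The metric tree of [MS2, §4.4] shows that (R) is needed for convergence, but there the limit functional does generate a flow.
2. Can (MY) be replaced by $\delta_u\equiv0$? This stronger condition is sufficient for (F), and in Hilbert spaces it is necessary.

**Main results and plan of the paper.** We show that neither improvement is possible.

In Section 3 we characterize, by a three-point inequality, the functions on complete length spaces that are Γ-limits of generators with uniformly bounded recovery slopes (Theorem 3.1). It follows that the limit may have no EVI solution at all, even if (R) holds up to a factor $1+\varepsilon$ and each $\phi^h$ is Lipschitz on the whole of a geodesic space (Corollary 3.5).

In Section 4 we prove that (F) forces $\int_0^\infty\delta_u(\tau)\tau^{-2}\,\mathrm d\tau\le\frac14|\partial\phi|^2(u)$, and we construct matching examples in nonnegative curvature. Thus the denominator $\tau$ in (MY) can be replaced by $\tau/|\log\tau|$, but not by $\tau/|\log\tau|^{1+\alpha}$ for any $\alpha>0$.

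Section 5 shows that the limit flow cannot be lost along monotone sequences, or along real-valued equi-Lipschitz ones. Nonincreasing sequences were treated in [MS2, §5.2]. Our argument also covers nondecreasing ones, and it needs neither geodesics nor compactness.

## 2 Preliminaries: basic estimates for EVI flows

We use the following facts from [MS1, §3.1 and Theorem 3.5]. Solutions of $\mathrm{EVI}_\lambda$ are locally Lipschitz for $t>0$. A flow is a semigroup of contractions along which $\phi$ and $|\partial\phi|$ are nonincreasing. For $x,v\in\mathrm{Dom}(\phi)$, the integrated EVI and the energy identity give

$$\tfrac12\mathsf d^2(\mathsf S_tx,v)-\tfrac12\mathsf d^2(x,v)\le\int_0^t\big(\phi(v)-\phi(\mathsf S_sx)\big)\,\mathrm ds\le t\big(\phi(v)-\phi(\mathsf S_tx)\big),\tag{2.1}$$

$$\mathsf d^2(x,\mathsf S_tx)\le t\big(\phi(x)-\phi(\mathsf S_tx)\big)\le t^2|\partial\phi|^2(x).\tag{2.2}$$

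Conversely, a continuous curve solves $\mathrm{EVI}_0$ if it satisfies the outer inequality of (2.1) between any two positive times. Combining (2.1) and (2.2), we obtain

$$\mathsf d^2(\mathsf S_tx,v)\le\mathsf d^2(x,v)+2t\big(\phi(v)-\phi(x)\big)+t^2|\partial\phi|^2(x),\tag{2.3}$$

$$\frac1\tau\int_0^\tau\phi(\mathsf S_sx)\,\mathrm ds\le\phi_\tau(x)\le\frac{\phi(x)+\phi(\mathsf S_\tau x)}2.\tag{2.4}$$

**Lemma 2.1.** *Let the $\phi^h$ generate flows and Γ-converge to a proper $\phi$. Let $x^h\to x\in\mathrm{Dom}(\phi)$ be a recovery sequence. There are $t_0,C>0$ such that, for all large $h$,*

$$\phi^h(\mathsf S^h_{t_0}x^h)\ge-C,\qquad\phi^h(v)\ge-C\big(1+\mathsf d(x,v)\big)\quad\forall v\in X.$$

*Proof.* There is $r>0$ such that, for large $h$, we have $\phi^h(x^h)\le\phi(x)+1$ and $\phi^h\ge\phi(x)-1$ on $\overline B_r(x^h)$. By (2.2), $\mathsf S^h_tx^h$ stays in this ball up to time $t_0=r^2/4$. This gives the first bound. Then (2.1) yields $\phi^h(v)\ge\phi(x)-1-r\,\mathsf d(x^h,v)/t_0$. ∎

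## 3 The existence problem: which functionals are Γ-limits?

For three points of a metric space and $\vartheta\in[0,1]$, set

$$\mathcal E_\vartheta(x;x_0,x_1):=(1-\vartheta)\mathsf d^2(x,x_0)+\vartheta\,\mathsf d^2(x,x_1)-\vartheta(1-\vartheta)\mathsf d^2(x_0,x_1).$$

This quantity is nonnegative, and it vanishes at the point of parameter $\vartheta$ on any geodesic from $x_0$ to $x_1$.

**Theorem 3.1.** *Let $D$ be a complete length space, $f:D\to\mathbb R$ and $L\ge0$. The following are equivalent.*

*(a) For all $x,x_0,x_1\in D$ and $\vartheta\in[0,1]$,*

$$f(x)\le(1-\vartheta)f(x_0)+\vartheta f(x_1)+L\sqrt{\mathcal E_\vartheta(x;x_0,x_1)}.\tag{3.1}$$

*(b) For every $L'>L$ there are a complete metric space $X$, containing $D$ isometrically, and functionals $\phi^h$ on $X$ generating flows, such that:*

- *the $\phi^h$ Γ-converge to $f$, extended by $+\infty$ outside $D$;*
- *each $x\in D$ has a recovery sequence with $\limsup_h|\partial\phi^h|(x^h)\le L'$.*

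*In (b) one can moreover take $X$ to be a length space and each $\phi^h$ to be real-valued and Lipschitz on $X$. If $D$ is locally compact, $X$ can also be taken separable and geodesic.*

*Proof of (b)⇒(a).* Write (2.3) for $\phi^h$ at $x^h$, with $v=x_0^h$ and $v=x_1^h$, and average with weights $1-\vartheta$ and $\vartheta$. Since $\mathcal E_\vartheta(\mathsf S^h_tx^h;x^h_0,x^h_1)\ge0$, we get in the limit

$$0\le\mathcal E_\vartheta(x;x_0,x_1)+2t\big((1-\vartheta)f(x_0)+\vartheta f(x_1)-f(x)\big)+t^2L'^2.$$

Optimize over $t\ge0$ and let $L'\downarrow L$. ∎

**Strategy for the converse.** We first extend $f$ to a functional generating a flow on a larger space $Y$. We must then remove $Y\setminus D$ in the Γ-limit without using infinite values. To do so we add a Hilbert variable $\zeta$, and let a point leave $D$ only as far as $|\zeta|$ permits. The variable $\zeta$ is driven by convex functionals that Γ-converge to the indicator of the origin, although their flows move *away* from the origin.

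### 3.1 An extension result

**Proposition 3.2.** *Assume (a) and let $K>L$. There are a complete length space $(Y,\rho)$, containing $D$ isometrically, and a $K$-Lipschitz extension $F:Y\to\mathbb R$ of $f$ that generates a flow $\mathsf T$. If $D$ is locally compact, so is $Y$.*

*Proof.* Taking $\vartheta=0$ in (3.1) shows that $f$ is $L$-Lipschitz. Let

$$Y:=\{(x,z)\in D\times\mathbb R:z\le f(x)\},\qquad F(x,z):=z,\qquad\mathsf T_t(x,z):=(x,z-K^2t).$$

For $p=(x,z)$ and $p'=(x',z')$, put

$$q(x,x'):=\mathsf d^2(x,x')-\frac{(f(x)-f(x'))^2}{K^2},\qquad w(p,p'):=q(x,x')+\frac{(z-z')^2}{K^2}.$$

Let $\rho(p,p')$ be the infimum of $\sum_i\sqrt{w(p_{i-1},p_i)}$ over chains $p=p_0,\dots,p_n=p'$ in $Y$. Equivalently, $\rho^2(p,p')$ is the infimum of the *action*

$$\sum_{i=1}^n\frac{w(p_{i-1},p_i)}{\vartheta_i-\vartheta_{i-1}}$$

over such chains and over partitions $0=\vartheta_0<\dots<\vartheta_n=1$. We have

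$$\Big(1-\frac{L^2}{K^2}\Big)\mathsf d^2(x,x')+\frac{(z-z')^2}{K^2}\le\rho^2(p,p')\le\mathsf d^2(x,x')+\frac{(z-z')^2}{K^2}.$$

Hence $\rho$ is a complete distance, $F$ is $K$-Lipschitz, and $Y$ inherits local compactness from $D$.

*The flow.* Replacing each $p_i$ by $\mathsf T_{t(1-\vartheta_i)}p_i$ changes the action by exactly $2t(F(p')-F(p))+K^2t^2$. This deformation is borrowed from [DS]. Therefore

$$\rho^2(\mathsf T_tp,p')\le\rho^2(p,p')+2t\big(F(p')-F(p)\big)+K^2t^2.$$

Since $\mathsf T$ is a semigroup, $\mathrm{EVI}_0$ follows.

*The embedding.* Identify $x\in D$ with $(x,f(x))$, so that $w=\mathsf d^2$ on $D$. We show by induction on $n$ that a chain $p_i=(x_i,z_i)$ with endpoints in $D$ has action at least $\mathsf d^2(x_0,x_n)$. The case $n=1$ is clear. For $n\ge2$, keep the $x_i$ and $\vartheta_i$ fixed and choose the interior values $z_i\le f(x_i)$ so as to minimize the action.

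If $z_i=f(x_i)$ for some $0<i<n$, split the chain there. By induction, the action is at least

$$\frac{\mathsf d^2(x_0,x_i)}{\vartheta_i}+\frac{\mathsf d^2(x_i,x_n)}{1-\vartheta_i}\ge\mathsf d^2(x_0,x_n).$$

Otherwise no interior constraint is active, so $z_i$ is an affine function of $\vartheta_i$. Choose $i$ maximizing $f(x_i)-z_i$, which is an interior index, and set $\vartheta=(\vartheta_i-\vartheta_{i-1})/(\vartheta_{i+1}-\vartheta_{i-1})$. Then

$$\Delta:=f(x_i)-(1-\vartheta)f(x_{i-1})-\vartheta f(x_{i+1})\ge0.$$

By (3.1),

$$(1-\vartheta)q(x_{i-1},x_i)+\vartheta q(x_i,x_{i+1})-\vartheta(1-\vartheta)q(x_{i-1},x_{i+1})=\mathcal E_\vartheta(x_i;x_{i-1},x_{i+1})-\frac{\Delta^2}{K^2}\ge0.$$

Thus deleting $p_i$ does not increase the $q$-part of the action, and it leaves the $z$-part unchanged. This completes the induction.

*The length property.* In terms of the depth $s=f(x)-z\ge0$,

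$$w(p,p')=\mathsf d^2(x,x')+K^{-2}\big[(s'-s)^2-2(s'-s)(f(x')-f(x))\big].$$

Given $\ell>\mathsf d(x,x')$, join $x$ to $x'$ by an $\ell$-Lipschitz curve on $[0,1]$ and interpolate the depth affinely. Every partition of the resulting curve in $Y$ has action at most $w(p,p')+\ell^2-\mathsf d^2(x,x')$. Hence each link of a chain can be replaced by a curve whose length exceeds $\sqrt w$ by an arbitrarily small amount. ∎

### 3.2 Convex penalizations with repelling flows

Let $(e_k)_{k\ge0}$ be the standard basis of $\ell^2$, and consider the closed convex cone

$$Z:=\{\zeta\in\ell^2:\ \zeta_k\ge0\ \ \forall k,\quad\zeta_0\ge|\zeta|/\sqrt2\}.$$

It contains $e_0$ and the unit vectors $v_h:=(e_0+e_h)/\sqrt2$, $h\ge1$. For $\zeta,\eta\in Z$,

$$\langle\zeta,\eta\rangle\ge\tfrac12|\zeta||\eta|,\qquad\text{hence}\qquad|\zeta+\eta|\ge|\zeta|+\tfrac12|\eta|.\tag{3.2}$$

**Lemma 3.3.** *For every $\beta>0$ there are convex Lipschitz functions $g^h:\ell^2\to\mathbb R$, $h\ge2$, with gradient flows $\mathsf R^h$, such that:*

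1. *$g^h(\zeta)\ge-2\beta\langle\zeta,v_h\rangle$, with equality at $\zeta=v_h/h$;*
2. *$g^h(\zeta^h)\to+\infty$ whenever $\zeta^h\to\zeta\in Z\setminus\{0\}$;*
3. *if $\zeta\in Z$, then $\mathsf R^h_t\zeta\in Z$ and $|\mathsf R^h_t\zeta|\ge\min\{1,|\zeta|+\beta t\}$ for all $t\ge0$.*

The idea that a steep convex function can turn a vector with almost no loss of norm comes from Baillon's example [Bai]. Here we displace the centre of rotation to $v_h/h$, which converts the loss into a gain.

*Proof.* Write $a=\langle\zeta,v_h\rangle$ and $b=|\zeta-av_h|$. With $0\log0=0$, define

$$N_h(\zeta):=\max_{0\le\mu\le1}\big\{\mu(1-\log\mu)\,b-\mu(ha-1)\big\},\qquad g^h(\zeta):=-2\beta a+\mathrm e^{2h}N_h(\zeta).$$

The function $N_h$ is convex, Lipschitz, nonnegative, nonincreasing in $a$ and nondecreasing in $b$. Explicitly,

$$N_h(\zeta)=\begin{cases}b+1-ha&\text{if }ha\le1,\\ b\,\mathrm e^{-(ha-1)/b}&\text{if }ha\ge1,\end{cases}\tag{3.3}$$

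where the second expression is $0$ when $b=0$. Claim 1 follows.

Along a sequence as in claim 2, $a\to\zeta_0/\sqrt2>0$ and $b^2\to|\zeta|^2-\zeta_0^2/2\ge\zeta_0^2/2$. So eventually $ha\ge1$ and $a/b\le3/2$, whence $\mathrm e^{2h}N_h(\zeta^h)\ge b\,\mathrm e^{h/2}\to\infty$.

*Invariance of $Z$.* Let $\zeta=av_h+\xi\in Z$, and let $\zeta'=a'v_h+\xi'$ minimize $g^h+|\cdot-\zeta|^2/(2\tau)$, where $\xi,\xi'\perp v_h$. Replace $a'$ by $\max\{a,a'\}$, and $\xi'$ by its projection onto the segment $[0,\xi]$. Neither term increases. By uniqueness of the minimizer, $a'\ge a\ge0$ and $\xi'=\sigma\xi$ for some $\sigma\in[0,1]$. Thus

$$\zeta'=\sigma\zeta+(a'-\sigma a)v_h\in Z.$$

The resolvents preserve $Z$, and by the exponential formula [Br] so does $\mathsf R^h$.

*Growth of the norm.* For $\zeta\in Z$, we claim that $\sigma\mapsto N_h(\sigma\zeta)$ is nonincreasing for $0\le\sigma|\zeta|\le1$. In the first regime of (3.3), its derivative is $b-ha\le0$, because $b\le|\zeta|\le2a$ by (3.2). In the second regime, it either vanishes or has logarithmic derivative $1/\sigma-1/(\sigma^2b)\le0$, because $\sigma b\le1$. This proves the claim. Consequently, if $|\zeta|<1$ and $\sigma>0$ is small,

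$$g^h((1+\sigma)\zeta)-g^h(\zeta)\le-2\beta\sigma a\le-\beta\sigma|\zeta|.\tag{3.4}$$

A trajectory $\zeta(t)$ in $Z$ is Lipschitz and satisfies $-\dot\zeta\in\partial g^h(\zeta)$ a.e. Testing the subgradient inequality with $\zeta+v_h$ gives $\langle\dot\zeta,v_h\rangle\ge2\beta$, so $\zeta(t)\ne0$ for $t>0$. Testing it with $(1+\sigma)\zeta$ and using (3.4) gives $\langle\dot\zeta,\zeta\rangle\ge\beta|\zeta|$ a.e. on $\{|\zeta|<1\}$. Hence $\frac{\mathrm d}{\mathrm dt}|\zeta|\ge\beta$ a.e. on this set, which proves claim 3. ∎

### 3.3 Proof of (a)⇒(b)

Choose $K>L$ and $\beta>0$ with $K^2+4\beta^2\le L'^2$, and put $\kappa=\beta/K$. With the objects constructed above, define

$$X:=\big\{(p,\zeta)\in Y\times Z:\ |\zeta|\ge\min\{1,\kappa\,\rho(p,D)\}\big\},\qquad\phi^h(p,\zeta):=F(p)+g^h(\zeta).$$

The set $X$ is complete for the product distance $\mathsf d_0=(\rho^2+|\cdot|^2)^{1/2}$, and each $\phi^h$ is Lipschitz. The slice $\{\zeta=0\}$ of $X$ is $D\times\{0\}$, which we identify with $D$.

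*Flows.* Since $\rho(\mathsf T_tp,p)\le Kt$, Lemma 3.3 gives, for $(p,\zeta)\in X$,

$$\min\{1,\kappa\rho(\mathsf T_tp,D)\}\le\min\{1,|\zeta|+\beta t\}\le|\mathsf R^h_t\zeta|.$$

Thus $\mathsf S^h_t:=\mathsf T_t\times\mathsf R^h_t$ preserves $X$. Adding the two EVIs shows that it is the flow of $\phi^h$ on $(X,\mathsf d_0)$.

*Γ-convergence.* By claim 2 of Lemma 3.3, the Γ-limit is $+\infty$ outside $D$. By claim 1, the liminf inequality holds on $D$, and $(x,v_h/h)$ is a recovery sequence for $x\in D$. At that point $\phi^h$ is touched from below by $F(p)-2\beta\langle\zeta,v_h\rangle$, so its slope is at most $\sqrt{K^2+4\beta^2}\le L'$.

*Passage to the length distance.* Let $\mathsf d\ge\mathsf d_0$ be the length distance of $X$. It agrees with the original distance on $D$, because $D$ is a length space.

Given $(p,\zeta),(p',\zeta')\in X$, take a curve of length $\ell$ from $p$ to $p'$ in $Y$, and set $m=2(\kappa\ell+|\zeta-\zeta'|)$. Follow the path

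$$(p,\zeta)\to(p,\zeta+me_0)\to(p',\zeta'+me_0)\to(p',\zeta'),$$

using segments in the second variable. By (3.2) the first and last pieces stay in $X$. So does the middle piece, on which the second variable has norm at least $|\zeta|+\kappa\ell$. Hence $\mathsf d\le C\mathsf d_0$. Completeness, Lipschitz continuity and Γ-convergence are therefore preserved, and slopes do not increase.

The EVI is preserved too, as in [AES] and [MS1, §3.3]. Let $\Lambda$ be the $\mathsf d_0$-Lipschitz constant of $\phi^h$, and let $\gamma$ be a constant-speed curve of length $\ell$ from $x$ to $v$ in $X$. Set $\tilde\gamma_\vartheta=\mathsf S^h_{t(1-\vartheta)}\gamma_\vartheta$. Contraction and (2.3) give, for $\sigma>0$,

$$\mathsf d_0^2(\tilde\gamma_\vartheta,\tilde\gamma_{\vartheta+\sigma})\le\ell^2\sigma^2+2t\sigma\big(\phi^h(\gamma_{\vartheta+\sigma})-\phi^h(\gamma_\vartheta)\big)+\Lambda^2t^2\sigma^2.$$

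Divide by $\sigma$ and sum over a partition. This bounds the squared length of $\tilde\gamma$, and letting $\ell\downarrow\mathsf d(x,v)$ we obtain

$$\mathsf d^2(\mathsf S^h_tx,v)\le\mathsf d^2(x,v)+2t\big(\phi^h(v)-\phi^h(x)\big)+\Lambda^2t^2.$$

This implies $\mathrm{EVI}_0$ for $\mathsf d$.

*Geodesics.* If $D$ is locally compact, bounded closed subsets of $Y$ are compact by the Hopf–Rinow theorem, and $X$ is separable. Given $\zeta,\zeta'\in Z$, choose unit vectors $n,n'\in Z$ whose rays contain them, and let $\Sigma\subset Z$ be the planar sector between $n$ and $n'$.

Send $\xi\in Z$ to the point of $\Sigma$ with norm $|\xi|$ and angle $\min\{\angle(\xi,n),\angle(n',n)\}$ from $n$. By the law of cosines this is a 1-Lipschitz retraction onto $\Sigma$. As it preserves norms, it induces a $\mathsf d_0$-nonexpansive retraction of $X$ onto $X\cap(Y\times\Sigma)$. Bounded closed subsets of the latter are compact, so the Arzelà–Ascoli theorem gives a shortest path between any two points $(p,\zeta),(p',\zeta')$ of $X$. ∎

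### 3.4 An application to normed spaces

A norm is *2-uniformly convex* if, for some $\gamma>0$,

$$\tfrac12\|y+z\|^2+\tfrac12\|y-z\|^2-\|y\|^2\ge\gamma\|z\|^2\qquad\forall y,z.\tag{3.5}$$

For $1<p\le2$, the $L^p$ norm has this property with $\gamma=p-1$ [BCL].

**Corollary 3.4.** *Let $B$ be a Banach space. If (3.5) holds, every convex $\Lambda$-Lipschitz function on $B$ satisfies the conditions of Theorem 3.1 with $L=\Lambda/\sqrt\gamma$.*

*Conversely, suppose that each $f\in B^*$, extended by $+\infty$, is a Γ-limit of functionals generating flows on some complete metric space containing $B$. Then the norm is 2-uniformly convex.*

*Proof.* Let $x_\vartheta=(1-\vartheta)x_0+\vartheta x_1$ and $\xi=x-x_\vartheta$, and set $j(t)=\mathcal E_\vartheta(x_\vartheta+t\xi;x_0,x_1)$. Then $j\ge0$ and $j(0)=0$, and (3.5) gives $j(t)\ge2j(t/2)+\gamma t^2\|\xi\|^2/2$. Iteration yields $j(1)\ge\gamma\|\xi\|^2$. Now (3.1) follows from $f(x)\le f(x_\vartheta)+\Lambda\|\xi\|$ and convexity.

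For the converse, note that the left-hand side of (3.5) is $\mathcal E(y,z):=\mathcal E_{1/2}(0;z+y,z-y)$. Fix $f\in B^*$ and apply Lemma 2.1 at $x=0$. Average (2.1) at time $t_0$ over recovery sequences for $z\pm y$. In the limit,

$$0\le\mathcal E(y,z)+2t_0\big(f(z)+C\big)\qquad\forall y,z\in B.$$

Hence every $f\in B^*$ is bounded on the symmetric set $\{z:\mathcal E(y,z)\le1\text{ for some }y\}$. This set is bounded by the uniform boundedness principle, and (3.5) follows by homogeneity. ∎

**Corollary 3.5** (Loss of the limit flow). *For every $\varepsilon>0$ there are a complete separable geodesic space $X$ and convex Lipschitz functionals $\phi^h:X\to\mathbb R$, generating flows and Γ-converging to a proper convex $\phi$, such that:*

- *every $u\in\mathrm{Dom}(\phi)$ has a recovery sequence with $\limsup_h|\partial\phi^h|(u^h)\le(1+\varepsilon)|\partial\phi|(u)<\infty$;*
- *for every $\lambda\in\mathbb R$, the inequality $\mathrm{EVI}_\lambda$ for $\phi$ has no solution.*

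*Proof.* Take $p\in(1,2)$ with $(p-1)^{-1/2}<1+\varepsilon$. Let $D=(\mathbb R^2,\|\cdot\|_p)$ and $f(x)=x_1+x_2$, whose slope is $\|f\|_*$ everywhere. Apply Corollary 3.4 and Theorem 3.1 with $L'=(1+\varepsilon)\|f\|_*$. The $\phi^h$ are convex, because $\mathrm{EVI}_0$ implies convexity along geodesics [DS].

The failure of EVI in non-Euclidean norms is well known [vRT; La, Proposition 8.9], and here it can be checked directly. A solution $u$ would be differentiable at some $t>0$. Let $J$ be the differential of $\frac12\|\cdot\|_p^2$. Testing with $v=u_t\pm\sigma\xi$ and letting $\sigma\downarrow0$ gives $\langle J(\xi),\dot u_t\rangle=-f(\xi)$ for all $\xi$. The two coordinate vectors give $\dot u_t=(-1,-1)$. Then $\xi=(1,1)$ gives $2^{2/p}=2$, which is false. ∎

## 4 The Moreau–Yosida criterion: a Dini threshold

**Theorem 4.1.**

*(a) Let the $\phi^h$ generate flows and Γ-converge to a proper $\phi$, and assume (F). Then, for every $u\in\mathrm{Dom}(|\partial\phi|)$,*

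$$\int_0^\infty\frac{\delta_u(\tau)}{\tau^2}\,\mathrm d\tau\le\frac14|\partial\phi|^2(u).$$

*(b) Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\int_0^1\omega(\tau)\,\mathrm d\tau/\tau<\infty$. There are a complete separable geodesic space $X$ of nonnegative Alexandrov curvature, a point $u\in X$, and equi-Lipschitz convex functionals $\phi^h\uparrow\phi$ on $X$ that generate flows and satisfy (F), such that*

$$\phi_\tau(u)-\phi^h_\tau(u)\ge\tau\,\omega(\tau)\qquad\forall h,\ \forall\tau\in(0,1].\tag{4.1}$$

Consequently, for a positive nondecreasing $\omega$, Theorem 1.1 remains true with $\tau\omega(\tau)$ as the denominator in (MY) **if and only if** $\int_0^1\omega(\tau)\,\mathrm d\tau/\tau=\infty$.

*Proof of (a).* Take a recovery sequence $u^h\to u$ and $\sigma>\tau$. The triangle inequality gives

$$\phi^h_\sigma(u^h)\le\phi^h_\tau(u)+\frac{\mathsf d^2(u,u^h)}{2(\sigma-\tau)}.$$

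Bound the left-hand side from below by (2.4). The integrands are at least $\phi^h(\mathsf S^h_\sigma u^h)$, which is bounded below, so Fatou's lemma applies. Using (F) and the Γ-liminf inequality, and letting $\sigma\downarrow\tau$, we get

$$\liminf_h\phi^h_\tau(u)\ge\frac1\tau\int_0^\tau\phi(\mathsf S_su)\,\mathrm ds.$$

Set $j(\tau)=\tau^{-2}\int_0^\tau(\phi(u)-\phi(\mathsf S_su))\,\mathrm ds$. By (2.2), $0\le j\le\frac12|\partial\phi|^2(u)$. The upper bound in (2.4) now yields

$$\delta_u(\tau)\le\frac{\phi(u)+\phi(\mathsf S_\tau u)}2-\frac1\tau\int_0^\tau\phi(\mathsf S_su)\,\mathrm ds=-\frac{\tau^2}2j'(\tau).$$

Divide by $\tau^2$ and integrate. ∎

*Proof of (b). Step 1: convex functions on a spherical cap.* Let $M=\{\xi\in\ell^2:|\xi|\le2\}$, and let $\mathsf d_M(\xi,\eta)$ be the angle between $(1,\xi)$ and $(1,\eta)$ in $\mathbb R\oplus\ell^2$. This is a closed cap of radius $\arctan2<\pi/2$ in the Hilbert sphere. It is complete, geodesic, CAT(1) and nonnegatively curved.

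A unit-speed geodesic has the form $\xi=p_\perp/p_0$, where $p=(p_0,p_\perp)$ is a great circle, so that $p''=-p$. It follows that

$$\xi''=-2\frac{p_0'}{p_0}\xi',\qquad\Big|\frac{p_0'}{p_0}\Big|\le|\xi|\le2,\qquad1\le|\xi'|\le7.$$

For coefficients $2\le\alpha_k\le A$, put $P(\xi)=\alpha_0(\xi_0-1)^2+\sum_{k\ge1}\alpha_k\xi_k^2$. Along the geodesic,

$$\mathrm e^{-P}(\mathrm e^P)''=P'^2-2\frac{p_0'}{p_0}P'+2\sum_k\alpha_k\xi_k'^2\ge P'^2-4|P'|+4\ge0.$$

Thus $\mathrm e^P$ is convex, and it is bounded and Lipschitz with constants depending only on $A$. It generates a flow, as does every proper l.s.c. convex functional on a complete geodesic CAT(1) space [MS1, Theorem 3.14].

Let $G$ be this function when all $\alpha_k=A$. For $h\ge1$, let $G^h$ correspond to $\alpha_k=A$ for $k<h$ and $\alpha_k=2$ for $k\ge h$. Then $G^h\uparrow G$.

*Step 2: a defect at one scale.* Let $\bar\xi=-2e_0$. The point $e_0+e_h$ is closer to $\bar\xi$ than $e_0$ is:

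$$R_1:=\mathsf d_M(\bar\xi,e_0+e_h)=\arccos\frac{-1}{\sqrt{15}}<\arccos\frac{-1}{\sqrt{10}}=\mathsf d_M(\bar\xi,e_0)=:R_2.$$

Fix $R\in(R_1,R_2)$. If $\mathsf d_M(\bar\xi,\xi)\le R$, then $|\xi-e_0|\ge\mathsf d_M(\xi,e_0)\ge R_2-R$. Therefore

$$G^h_\sigma(\bar\xi)\le\mathrm e^2+\frac{R_1^2}{2\sigma},\qquad G_\sigma(\bar\xi)\ge\min\Big\{\frac{R^2}{2\sigma},\ \mathrm e^{A(R_2-R)^2}\Big\}.$$

Choose $\sigma_0=(R^2-R_1^2)/(4\mathrm e^2+4)$, and then $A\ge3$ with $\mathrm e^{A(R_2-R)^2}\ge R^2/(2\sigma_0)$. We obtain

$$G_\sigma(\bar\xi)\ge\mathrm e^2+\frac{R_1^2}{2\sigma}+1\ge G^h_\sigma(\bar\xi)+1\qquad\forall\sigma\in[\sigma_0,2\sigma_0].\tag{4.2}$$

*Step 3: all scales.* For $j\ge1$, put $m_j=2^{1-j}\omega(2^{1-j})$ and $r_j^2=2^{-j}m_j/\sigma_0$. On $X=\prod_{j\ge1}M$, define

$$\mathsf d^2(x,y)=\sum_jr_j^2\,\mathsf d_M^2(x^j,y^j),\qquad\phi^h(x)=\sum_jm_jG^h(x^j),\qquad\phi(x)=\sum_jm_jG(x^j).$$

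The space is complete, separable and geodesic. Its geodesics are coordinatewise geodesics, so convexity and the quadratic comparison inequality for nonnegative curvature pass to the product. The functionals are equi-Lipschitz because

$$\sum_j\frac{m_j^2}{r_j^2}=2\sigma_0\sum_j\omega(2^{1-j})<\infty.$$

Their flows are obtained by running the $j$-th coordinate for time $tm_j/r_j^2$, as one sees by summing (2.1). Since $\phi^h\uparrow\phi$, property (F) follows from Theorem 5.1 below, whose proof is independent of this section.

Finally, for $u=(\bar\xi,\bar\xi,\dots)$,

$$\phi_\tau(u)-\phi^h_\tau(u)=\sum_jm_j\big(G_{2^j\tau\sigma_0}(\bar\xi)-G^h_{2^j\tau\sigma_0}(\bar\xi)\big).$$

All terms are nonnegative. If $2^{-j}\le\tau\le2^{1-j}$, the $j$-th term is at least $m_j\ge\tau\omega(\tau)$ by (4.2). ∎

**Remark 4.2** (Resolvents). By (4.1) and the Γ-liminf inequality, for each $\tau\le1$ no sequence of asymptotic minimizers of $\phi^h+\mathsf d^2(u,\cdot)/(2\tau)$ has a convergent subsequence. So convergence of the flows does not imply convergence of the resolvents either.

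The same space shows that the Ekeland relaxation in [Mu, MS1] is needed even for Lipschitz convex functionals. In the spirit of Grossman's ellipsoid [Gr], take $\alpha_0=A$ and $\alpha_k=2+1/k$ for $k\ge1$. For $\sigma\in[\sigma_0,2\sigma_0]$, the Moreau–Yosida infimum at $\bar\xi$ is at most $\mathrm e^2+R_1^2/(2\sigma)$. By (4.2) it is not attained on $\mathbb Re_0$, where the functional equals $G$. Off that axis, the shift $e_k\mapsto e_{k+1}$ for $k\ge1$ strictly lowers the energy and preserves the distance from $\bar\xi$. Hence the corresponding product functional has no exact minimizing step from $u$ for any $\tau\in(0,1]$.

## 5 Two classes in which the limit flow cannot be lost

### 5.1 Monotone sequences

**Theorem 5.1.** *Let $(\phi^h)$ be a nondecreasing or nonincreasing sequence of functionals generating flows on a complete metric space. Suppose that its Γ-limit $\phi$ is proper, with values in $(-\infty,+\infty]$. Then (F) holds.*

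We compare all the flows with one minimizing movement in a space of sequences, choosing each time step at a scale where the local error is small.

*Proof.* Fix $u_0$ with $\limsup_h\phi^h(u_0)<\infty$. In both cases such points are dense in $\mathrm{Dom}(\phi)$. By Lemma 2.1, after discarding finitely many indices,

$$\phi^h(u_0)\le C,\qquad\phi^h\ge-C\big(1+\mathsf d(u_0,\cdot)\big).\tag{5.1}$$

By (2.2) and contraction, the curves $\mathsf S^h_tu_0$ are uniformly $\frac12$-Hölder on bounded intervals.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. For bounded sequences $y=(y_k)$ and $y'=(y_k')$ in $X$, set

$$\hat{\mathsf d}(y,y')=\lim_{k\to\mathcal U}\mathsf d(y_k,y_k'),\qquad\hat\phi(y)=\lim_h\lim_{k\to\mathcal U}\phi^h(y_k),\qquad m_y(r)=\lim_h\lim_{k\to\mathcal U}\phi^h_r(y_k).$$

The limits in $h$ exist by monotonicity. We identify points of $X$ with constant sequences.

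*Step 1: a minimizing step.* We claim that, given $y$ and $r,\eta>0$, there is $y'$ with

$$\hat\phi(y')+\frac{\hat{\mathsf d}^2(y,y')}{2r}\le m_y(r)+\eta.\tag{5.2}$$

Choose $w^h_k$ attaining $\phi^h_r(y_k)$ up to $1/k$. These points are uniformly bounded by (5.1). In the nonincreasing case, take $y'=(w_k^h)_k$ for one large $h$.

In the nondecreasing case, let $j(k)$ be the largest $j\le k$ with $\phi^j_r(y_k)\le m_y(r)+\eta$, or $1$ if there is none. Then $j(k)\to\infty$ along $\mathcal U$. For each fixed $h$ we thus have $\phi^h\le\phi^{j(k)}$ for $\mathcal U$-almost all $k$, so $y_k'=w_k^{j(k)}$ satisfies (5.2).

*Step 2: the local error.* Assume $\hat\phi(y)<\infty$, and put

$$b(r)=\hat\phi(y)-m_y(r),\qquad B(r)=\int_0^rb(s)\,\mathrm ds.$$

The function $b$ is finite, nonnegative and nondecreasing. By (2.1) and the upper bound in (2.4), for $x,v\in\mathrm{Dom}(\phi^h)$,

$$\mathsf d^2(\mathsf S^h_rx,v)\le\mathsf d^2(x,v)+2r\big(\phi^h(v)-\phi^h(x)\big)+4\int_0^r\big(\phi^h(x)-\phi^h_s(x)\big)\,\mathrm ds.$$

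Take $x=y_k$ and $v=y'_k$, which is allowed for large $h$ and $\mathcal U$-almost all $k$. Both limits commute with the integral, because Riemann sums converge uniformly on bounded families of monotone functions. Using (5.2), we get

$$\limsup_h\hat{\mathsf d}^2(\mathsf S^h_ry,y')\le4B(r)-2rb(r)+2r\eta.\tag{5.3}$$

*Step 3: a good scale.* For $\varepsilon\in(0,1)$ there is $r\in[\varepsilon\mathrm e^{-4/\varepsilon^2},\varepsilon]$ with

$$4B(r)-2rb(r)\le\varepsilon^2\big(r+b(r)\big)^2.$$

Otherwise $Q=B/r^2\le b/r$ would satisfy $-rQ'\ge\frac{\varepsilon^2}2(1+Q)^2$ a.e. on this interval. Then $1/(1+Q)$ would increase by at least $2$, which is impossible.

Use this $r$ and $\eta=\varepsilon^2r$ in Step 1, and set $\Delta=\hat\phi(y)-\hat\phi(y')$. By (5.2),

$$b(r)+\frac{\hat{\mathsf d}^2(y,y')}{2r}\le\Delta+r.$$

Together with (5.3), this gives

$$\hat{\mathsf d}^2(y,y')\le2r(\Delta+r),\qquad\limsup_h\hat{\mathsf d}(\mathsf S^h_ry,y')\le2\varepsilon(\Delta+2r).\tag{5.4}$$

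*Step 4: iteration.* Fix $t>0$. Starting from $y^0=u_0$, repeat Step 3 until the sum $T$ of the steps lies in $[t,t+\varepsilon]$. This takes finitely many steps, say $n$. Put $\Delta_*=\hat\phi(y^0)-\hat\phi(y^n)$.

The first bound in (5.4) and the Cauchy–Schwarz inequality give $\hat{\mathsf d}^2(u_0,y^n)\le2T(\Delta_*+T)$. On the other hand, (5.1) gives $\Delta_*\le2C+C\hat{\mathsf d}(u_0,y^n)$. Hence $\Delta_*$ is bounded above independently of $\varepsilon$. The second bound in (5.4) and contraction yield

$$\limsup_h\hat{\mathsf d}(\mathsf S^h_Tu_0,y^n)\le2\varepsilon(\Delta_*+2T).$$

Since $y^n$ does not depend on $h$, the Hölder bound gives

$$\limsup_{h,h'\to\infty}\mathsf d(\mathsf S^h_tu_0,\mathsf S^{h'}_tu_0)=O(\sqrt\varepsilon).$$

Thus $\mathsf S^h_tu_0$ converges to a continuous curve. By density and contraction, the same holds for $\mathsf S^h_tu^h$ with $u^h\to u$ as in (F). Recovery sequences for the test points and the Γ-liminf inequality let us pass to the limit in the outer inequality of (2.1). So the limit curve solves $\mathrm{EVI}_0$ for $\phi$. ∎

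### 5.2 Equi-Lipschitz sequences

**Corollary 5.2.** *Let $X$ be complete, and let $\phi^h:X\to\mathbb R$ be $\Lambda$-Lipschitz functionals that generate flows and Γ-converge to a proper $\phi$. Then $\phi$ generates a flow.*

*Proof.* The convergence is pointwise, so the real-valued $\Lambda$-Lipschitz functions $\psi^h=\sup_{k\ge h}\phi^k$ decrease to $\phi$. By Theorem 5.1 it suffices to show that each $\psi=\psi^h$ generates a flow.

Given an initial point and $\varepsilon>0$, define a curve $w=w^\varepsilon$ as follows. On $[n\varepsilon,(n+1)\varepsilon]$, follow a flow $\mathsf S^k$, $k\ge h$, for which $\phi^k(w_{n\varepsilon})\ge\psi(w_{n\varepsilon})-\varepsilon$. The curve is $\Lambda$-Lipschitz, so on this interval $\psi(w_t)-\phi^k(w_t)\le C\varepsilon$, with $C=1+2\Lambda^2$. By (2.3), for small $s>0$ and all $v$,

$$\mathsf d^2(w_{t+s},v)\le\mathsf d^2(w_t,v)+2s\big(\psi(v)-\psi(w_t)+C\varepsilon\big)+\Lambda^2s^2.\tag{5.5}$$

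Apply this to $w^\varepsilon$ with $v=w^{\varepsilon'}_{t+s}$, and to $w^{\varepsilon'}$ with $v=w^\varepsilon_t$. Adding the two inequalities gives

$$\frac{\mathrm d^+}{\mathrm dt}\mathsf d^2(w^\varepsilon_t,w^{\varepsilon'}_t)\le2C(\varepsilon+\varepsilon').$$

Hence $w^\varepsilon$ converges locally uniformly as $\varepsilon\downarrow0$. Integrating the differential form of (5.5) and passing to the limit shows that the limit curve solves $\mathrm{EVI}_0$ for $\psi$. ∎

In any example as in Corollary 3.5, therefore, the Lipschitz constants must diverge and no subsequence can be monotone.
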